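# Density estimators for sums of random variables that are independent given a hidden discrete variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The density of a sum of independent, separately observed random variables can typically be estimated at the parametric rate as soon as two of them have densities. We determine how much of this gain is left, in the minimax sense, when the $m$ summands are independent only given an unobserved variable with $K$ values. We work on the circle, with conditional densities that are bounded and have Sobolev smoothness $s>0$. The mixture need not be identifiable. For $m=2$ and $K\ge 2$, the gain in rate at a point is lost entirely. For $m\ge3$ in the supremum norm, and for $m=2$ in $L_2$, the parametric rate survives up to a logarithmic factor, which we find exactly if $K\ge 2^{m-1}$. For such $K$ and for $s\ge1/4$ we also find the best rate exponent of polynomial-time estimators, assuming the planted clique conjecture for $m$-uniform hypergraphs. It is strictly smaller than $1/2$. In the supremum norm it is attained by an estimator that discards the summands and keeps only their sum.

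## 1 Introduction

Let $X=(X_1,\dots,X_m)$ be a random vector with $m\ge 2$, and let $Z=X_1+\dots+X_m$ have density $h$. We want to estimate $h$ from independent copies $X^{(1)},\dots,X^{(n)}$ of $X$. One can smooth the observed sums $Z^{(1)},\dots,Z^{(n)}$. If the summands are independent, one can instead convolve estimators of their distributions.

Müller, Schick and Wefelmeyer (2016) compare the two approaches when one summand has a density and the other is discrete. Convolution then lowers the asymptotic variance but leaves the rate unchanged. With two continuous summands it yields the rate $n^{-1/2}$ under mild conditions; see Frees (1994), Schick and Wefelmeyer (2004, 2007), and Giné and Mason (2007).

These gains rest on exact independence. If the summands are independent given an *observed* discrete variable, one can convolve within each of its classes. Here we suppose that the discrete variable is *hidden*, as happens when the data come from several unlabeled populations. Then $X$ has density

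$$p(x)=\sum_{w=1}^K\lambda_w f_{1w}(x_1)\cdots f_{mw}(x_m) \tag{1.1}$$

with unknown probabilities $\lambda_w$ and unknown densities $f_{jw}$, and

$$h=\sum_{w=1}^K\lambda_w\, f_{1w}*\dots*f_{mw}.$$

The convolution estimator is now inconsistent in general. We ask whether it still pays to observe the summands.

We let the $X_j$ take values in the circle $\mathbb T=\mathbb R/\mathbb Z$. Bounded real summands are discussed at the end of Section 2. Put $e_t(x)=\exp(2\pi \mathrm i tx)$ and $c_t(f)=\int fe_{-t}$ for $t\in\mathbb Z$. Fix $s>0$ and $L\ge2$. Our model $\mathcal P$ consists of all densities (1.1) with

$$\|f_{jw}\|_\infty\le L\quad\text{and}\quad\sum_t|t|^{2s}|c_t(f_{jw})|^2\le L^2 .$$

Nothing else is assumed. Classes may be rare, or close to each other. Set

$$\kappa=\frac1{m(4s+1)} .$$

For $K\ge2^{m-1}$ we obtain the following optimal rates for the maximal risk over $\mathcal P$.

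| summands | loss | all estimators | polynomial time |
|---|---|---|---|
| $m=2$ | at a point | $n^{-1/2+\kappa}$ | $n^{-1/2+\kappa}$ |
| $m=2$ | $L_2$ | $n^{-1/2}\log n$ | $n^{-1/2+\kappa/2}$ |
| $m=3$ | at a point, or uniform | $n^{-1/2}(\log n)^{3/2}$ | $n^{-1/2+\kappa}$ |
| $m\ge4$ | at a point, or uniform | $n^{-1/2}(\log n)^{1/2}$ | $n^{-1/2+\kappa}$ |

The upper bounds hold for every $K$ and $s$. The third column is exact up to constants. The last column is exact in the exponent. Except in the first row, its lower bounds require $s\ge1/4$ and a planted clique conjecture. For estimators that work with statistical queries we prove lower bounds with the same exponents for all $s>0$, without any conjecture.

Up to a logarithm, $n^{-1/2+\kappa}$ is also the best pointwise and uniform rate that can be obtained from the sums alone. For these two losses and $m\ge3$, observing the summands therefore gives an almost parametric rate, but under the conjecture it improves the exponent only if computation is unrestricted. This happens already for three summands and four classes. For $s=1/4$ the two exponents are then $1/2$ and $1/3$.

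Model (1.1) is known as the nonparametric latent class or multi-view model. For $m\ge3$ and under nondegeneracy conditions, its components can be identified and estimated; see Hall and Zhou (2003), Allman, Matias and Rhodes (2009), and Bonhomme, Jochmans and Robin (2016). Such results are not uniform over $\mathcal P$. Inference for low-rank tensors, as in Xia, Zhang and Zhou (2022), likewise needs a lower bound on the signal. Without such conditions, Vandermeulen and Ledent (2021) and, for $m=2$, Chhor, Klopp and Tsybakov (2024) estimate $p$ at essentially the rate for a univariate density, which is slower than $n^{-1/2}$ by a power of $n$. The value $h(z)$ is an integral of $p$ over a hyperplane. Under smoothness assumptions alone, such integrals also have univariate nonparametric rates; see Chen and Gao (2025).

Gaps between statistical and computational rates are familiar from high-dimensional problems. We refer to Berthet and Rigollet (2013) and Ma and Wu (2015) for sparse matrices, to Zhang and Xia (2018), Brennan and Bresler (2020) and Luo and Zhang (2022) for tensors, and to Diakonikolas, Kane and Stewart (2017) for Gaussian mixtures. We are not aware of an earlier example in which the observations are i.i.d. of fixed dimension and the target is one value of a univariate density.

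Section 2 contains the minimax rates, Section 3 the results under computational constraints, and Section 4 the proofs. For an estimator $\tilde h$ we write

$$R_0(\tilde h)=\sup_{p\in\mathcal P}E|\tilde h(0)-h(0)|,\qquad R_q(\tilde h)=\sup_{p\in\mathcal P}E\|\tilde h-h\|_q,\quad q=2,\infty .$$

The model is translation invariant, so the point $0$ plays no special role. We take $n\ge 2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $m,K,s,L$.

## 2 Main result

The Fourier coefficients $h_t=c_t(h)$ lie on the diagonal of the array

$$T_{t_1,\dots,t_m}=E[e_{-t_1}(X_1)\cdots e_{-t_m}(X_m)],$$

that is, $h_t=T_{t,\dots,t}$. Our main tool says that an array of low rank cannot have many large diagonal entries.

Let $I$ be a finite set and $D$ a complex array indexed by $I^m$. For $a=(a_1,\dots,a_m)$ with $a_j\in\mathbb C^I$ put

$$D[a]=\sum_{t_1,\dots,t_m}D_{t_1,\dots,t_m}\,a_{1t_1}\cdots a_{mt_m}.$$

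Let $\|D\|$ be the supremum of $|D[a]|$ over Euclidean unit vectors $a_1,\dots,a_m$. Let $V_j$ be the space of those $a_j$ for which $D[a]=0$ whatever the other arguments are. The *rank* of $D$ is the largest of the codimensions of $V_1,\dots,V_m$. It is subadditive, and it does not increase when we pass to the restriction $D_S$ of $D$ to $S^m$ for a set $S\subset I$. Under (1.1), every finite restriction of $T$ is a sum of $K$ product arrays and has rank at most $K$.

**Lemma 1.** *If $D$ has rank at most $R$, then*

$$\sum_{t\in I}|D_{t,\dots,t}|^{2/m}\le R\,\|D\|^{2/m}.$$

*If $d_1\ge d_2\ge\dots$ are the ordered moduli of the diagonal entries, then*

$$d_k\le (R/k)^{m/2}\max_{|S|=k}\|D_S\| .$$

For $m=2$ the first inequality is the familiar bound for the diagonal of a matrix by its rank times its operator norm.

We first record what can be done with the sums alone. Since $2/m\le1$, subadditivity of $y\mapsto y^{2/m}$ and Hölder's inequality give, for $N\ge1$,

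$$\sum_{|t|>N}|h_t|^{2/m}\le KL^2N^{-2s}\quad\text{and hence}\quad\sum_{|t|>N}|h_t|\le (KL^2)^{m/2}N^{-ms}. \tag{2.1}$$

In particular $h$ is continuous. It is bounded by $L$. From now on let

$$N_0=\lceil n^{2\kappa}\rceil,\qquad N_1=\lceil n^{1/(2ms)}\rceil,\qquad I=\{-N_1,\dots,N_1\},\qquad \tau^2=\frac4n\log(4n|I|^2).$$

With the empirical coefficients $H_t=n^{-1}\sum_{i}e_{-t}(Z^{(i)})$ define

$$\hat h_0=\sum_{|t|\le N_0}H_te_t\qquad\text{and}\qquad \hat h=\hat h_0+\sum_{N_0<|t|\le N_1}H_t\mathbf 1[|H_t|>2\tau]\,e_t .$$

Here $\hat h_0$ is an ordinary kernel estimator with the Dirichlet kernel. Thresholding of empirical Fourier coefficients is a known device; see, for example, Ammous, Dedecker and Duval (2023).

**Proposition 1.** *We have $R_\infty(\hat h)\le Cn^{-1/2+\kappa}(\log n)^{1/2}$. For $m=2$ we have $R_0(\hat h_0)\le Cn^{-1/2+\kappa}$. If $K\ge2^{m-1}$ and $n$ is large, every estimator $\tilde h$ based only on $Z^{(1)},\dots,Z^{(n)}$ satisfies $R_0(\tilde h)\ge cn^{-1/2+\kappa}$.*

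We now construct an estimator that uses the summands. It makes no attempt to recover the classes. It fits an array of low rank that agrees with the data on every set of frequencies, with a tolerance depending on the size of the set.

For each nonempty $S\subset I$ choose a $1/(2m)$-net $\mathcal N_S$ in the unit sphere of $\mathbb C^S\subset\mathbb C^I$, with at most $(4m+1)^{2|S|}$ points. Let $\mathcal A_k$ be the union of the sets $\mathcal N_S^m$ with $|S|=k$. Put

$$B_k=\big\lceil 8\log(2^{k+1}n|\mathcal A_k|)\big\rceil\qquad\text{and}\qquad\delta_k=4L^{m/2}(B_k/n)^{1/2}.$$

For $a\in\mathcal A_k$ we have $T[a]=E[\phi_a(X)]$ with

$$\phi_a(x)=\prod_{j=1}^m\sum_{t\in I}a_{jt}e_{-t}(x_j).$$

We estimate this expectation by a median of means $M_k(a)$; see Devroye, Lerasle, Lugosi and Oliveira (2016). If $B_k\le n$, we average $\phi_a$ over each of $B_k$ disjoint groups of $\lfloor n/B_k\rfloor$ observations and take the medians of the real and the imaginary parts. If $B_k>n$, we set $M_k(a)=0$.

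Call an array $A$ on $I^m$ with entries in $\mathbb Q+\mathrm i\mathbb Q$ *feasible* if

$$|A[a]-M_k(a)|\le2\delta_k\quad\text{for all } a\in\mathcal A_k \text{ and } k=1,\dots,|I| .$$

Let $\hat T$ be the first feasible array of smallest rank in some fixed enumeration, and let $\hat T=0$ if there is none. Our estimator $\hat h_*$ is the real part of

$$\sum_{t\in I}\hat T_{t,\dots,t}\,e_t,$$

truncated to the interval $[0,L]$. It does not depend on $K$.

**Theorem 1.** *For every $s>0$ there is a constant $C$ depending only on $m,s,L$ such that, for all $K\ge 1$,*

$$\begin{aligned}
R_2(\hat h_*)&\le CK\,n^{-1/2}\log n &&\text{if } m=2,\\
R_\infty(\hat h_*)&\le CK^{3/2}n^{-1/2}(\log n)^{3/2}&&\text{if } m=3,\\
R_\infty(\hat h_*)&\le CK^{m/2}n^{-1/2}(\log n)^{1/2}&&\text{if } m\ge4 .
\end{aligned}$$

*The bounds remain valid over all densities $p\le L^m$ whose distance from $\mathcal P$ in the supremum norm is at most $n^{-1/2}$.*

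The next theorem shows that the logarithms are needed, and that for two summands the $L_2$ loss cannot be replaced by the pointwise loss.

**Theorem 2.** *Let $s>0$ and $K\ge2^{m-1}$. For large $n$, every estimator $\tilde h$ satisfies*

$$\begin{aligned}
R_2(\tilde h)&\ge cn^{-1/2}\log n\quad\text{and}\quad R_0(\tilde h)\ge cn^{-1/2+\kappa}&&\text{if } m=2,\\
R_0(\tilde h)&\ge cn^{-1/2}(\log n)^{3/2}&&\text{if } m=3,\\
R_0(\tilde h)&\ge cn^{-1/2}(\log n)^{1/2}&&\text{if } m\ge4 .
\end{aligned}$$

Let us compare the estimators. For $m\ge3$ and $K\ge 2^{m-1}$, the estimator $\hat h_*$ is faster by a power of $n$ than every estimator based on the sums. For $m=2$, a single hidden binary variable makes the ordinary kernel estimator rate optimal at a point, with rate $n^{-1/2+\kappa}=n^{-2s/(4s+1)}$. These are statements about maximal risks. The least favorable densities are close to independence, and we make no claim about the best rate at a fixed, well separated mixture.

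Three related settings reduce to ours.

*Discrete summands.* Suppose the sum contains a further observed summand $Y$ with finitely many values, and the conditional density of $X$ given $Y$ belongs to $\mathcal P$. Replacing $X_1$ by $X_1+Y$ leads back to $\mathcal P$ with a larger $K$. Hence $m$ counts the summands that have a density.

*Continuous hidden variables.* Suppose the hidden variable has an arbitrary law on $[-1,1]$ and the $f_{jw}$ obey our two bounds. Assume that $w\mapsto f_{jw}(x)$ extends analytically to a fixed complex neighborhood of $[-1,1]$ and is bounded there, uniformly in $x$. Polynomial approximations in $w$ then converge geometrically. Gauss quadrature with $O(\log n)$ nodes therefore gives a density (1.1) within $n^{-1/2}$ of $p$, and Theorem 1 yields the parametric rate up to logarithms.

*Real summands.* Suppose the conditional densities are supported in a fixed compact interval, are bounded, and lie in a ball of the Sobolev space $H^s(\mathbb R)$. After rescaling, the sum does not wrap around $\mathbb T$, so all our upper bounds apply. Conversely, let $\psi$ be the density of a sum of $q$ independent uniform variables on $[-1/2,1/2]$, with $q\ge s+3$ even. Then

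$$\sum_{a\in\mathbb Z}\psi(x+a)=1,\qquad x\in\mathbb R. \tag{2.2}$$

Lift each coordinate $x\in[0,1)$ of an observation on $\mathbb T^m$ independently to $x+a$ with probability $\psi(x+a)$. This replaces $f_{jw}$ by the density $\psi f_{jw}$ on the line. The density $h$ is a sum of finitely many integer translates of the density of the lifted sum. Hence Theorem 2 and the pointwise part of Theorem 3 below also hold on the line, provided the interval and the bounds are large enough.

## 3 Computational constraints

The estimator $\hat h_*$ inspects exponentially many sets of frequencies. We now ask what faster procedures can achieve.

A *polynomial-time estimator* is a randomized algorithm that reads $n^{O(1)}$ binary digits of the observations and stops after $n^{O(1)}$ steps. For the pointwise loss it returns a number. For the other losses it returns the coefficients of a trigonometric polynomial. Up to harmless rounding, $\hat h_0$ and $\hat h$ are of this type.

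For $m=2$ and the $L_2$ loss there is a useful spectral modification of $\hat h$. Let $\tilde T$ be the empirical version of the matrix $(T_{t,t'})_{|t|,|t'|\le N_0}$, and let $\check T$ be its singular value decomposition truncated at rank $K$. Let $G_t$ be the point of the disc $\{y\in\mathbb C:|y-H_t|\le\tau\}$ nearest to $\check T_{t,t}$. Set

$$\check h=\operatorname{Re}\sum_{|t|\le N_0}G_te_t+(\hat h-\hat h_0).$$

**Proposition 2.** *For $m=2$ we have $R_2(\check h)\le Cn^{-1/2+\kappa/2}(\log n)^{1/2}$.*

To obtain matching lower bounds, consider a random $m$-uniform hypergraph on $\nu$ vertices. Under the null hypothesis, each set of $m$ vertices is an edge with probability $1/2$, independently. Under the alternative, a set of $\lfloor\nu^\theta\rfloor$ vertices, the clique, is drawn uniformly, and all its subsets of size $m$ are added as edges.

**Conjecture PC$_m$.** *For no $\theta\in(0,1/2)$ is there a randomized polynomial-time test whose two error probabilities tend to zero as $\nu\to\infty$.*

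For $m=2$ this is a weak form of the usual planted clique conjecture. For $m\ge3$ see Zhang and Xia (2018), Brennan and Bresler (2020) and Luo and Zhang (2022).

**Theorem 3.** *Let $s\ge1/4$ and $K\ge2^{m-1}$, and assume PC$_m$. Then there is no polynomial-time estimator $\tilde h$ such that, for some $\varepsilon>0$,*

$$R_0(\tilde h)=O(n^{-1/2+\kappa-\varepsilon})\qquad\text{or}\qquad R_2(\tilde h)=O(n^{-1/2+\kappa/2-\varepsilon}).$$

Together with Propositions 1 and 2 this gives the last column of the table. The gap for two summands and the $L_2$ loss needs only $K=2$ and the conjecture for ordinary graphs. The model grows as $s$ decreases. For $s<1/4$ the theorem therefore holds with $\kappa$ replaced by $1/(2m)$, which still excludes the rates of Theorem 1.

For a restricted class of algorithms we can drop both the conjecture and the condition on $s$. We use a version of the statistical query model; see Feldman, Grigorescu, Reyzin, Vempala and Xiao (2017). A *query estimator* successively chooses real functions $\phi\in L_2(\mathbb T^m)$, possibly at random and depending on earlier answers. For each it receives a number within $n^{-1/2}\|\phi\|_2$ of $E[\phi(X)]$, which corresponds to the accuracy of a sample mean. Its risk is maximized over $p$ and over all valid ways of answering.

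**Theorem 4.** *Let $s>0$ and $K\ge2^{m-1}$. For large $n$, every query estimator $\tilde h$ that makes at most $n^{c\log n}$ queries satisfies*

$$R_0(\tilde h)\ge cn^{-1/2+\kappa}(\log n)^{-m/2}\qquad\text{and}\qquad R_2(\tilde h)\ge cn^{-1/2+\kappa/2}(\log n)^{-m/2}.$$

The obstruction is the number of queries. The construction of $\hat h_*$ works unchanged with exponentially many queries in place of the $M_k(a)$. That of $\hat h(0)$ works with polynomially many: one for $\hat h_0(0)$ and two for each remaining coefficient.

We do not know for which $K$ with $2\le K<2^{m-1}$ the computational gap persists.

## 4 Proofs

**Proof of Lemma 1.** Let $P_j$ be the orthogonal projection onto $V_j^\perp$, and let $\mathbf 1_t$ be the $t$-th unit vector. Then $D_{t,\dots,t}=D[P_1\mathbf 1_t,\dots,P_m\mathbf 1_t]$. The inequality between the geometric and the arithmetic mean gives

$$|D_{t,\dots,t}|^{2/m}\le\|D\|^{2/m}\prod_{j=1}^m|P_j\mathbf 1_t|^{2/m}\le\|D\|^{2/m}\frac1m\sum_{j=1}^m|P_j\mathbf 1_t|^2 .$$

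Sum over $t$ and use $\sum_t|P_j\mathbf 1_t|^2=\operatorname{tr}P_j\le R$. For the second assertion, apply the first to $D_S$, where $S$ carries the $k$ largest diagonal entries. This gives $kd_k^{2/m}\le R\|D_S\|^{2/m}$. ∎

**Proof of Theorem 1.** In this proof the constants do not depend on $K$. We have $|\mathcal A_k|\le|I|^k(4m+1)^{2mk}$ and $\log|I|\le C\log n$. Hence

$$\delta_k\le C(k\log n/n)^{1/2}.$$

Since $p\le L^m$, Parseval's identity gives $E|\phi_a(X)|^2\le L^m$ for $a\in\mathcal A_k$.

Let $B_k\le n$. Each group has at least $n/(2B_k)$ observations. By Chebyshev's inequality, the real part of a group mean misses its expectation by more than $\delta_k/\sqrt2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\exp(-B_k/8)$. The same holds for the imaginary part. If $B_k>n$, then $|M_k(a)-T[a]|\le L^{m/2}\le\delta_k$. Thus the event

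$$\mathcal E=\big\{|M_k(a)-T[a]|\le\delta_k\text{ for all } k \text{ and all }a\in\mathcal A_k\big\}$$

fails with probability at most $\sum_k2|\mathcal A_k|\exp(-B_k/8)\le1/n$. The loss is at most $L$, so it suffices to bound it on $\mathcal E$.

On $I^m$, the array $T$ is a limit of sums of $K$ product arrays with entries in $\mathbb Q+\mathrm i\mathbb Q$. On $\mathcal E$ these are eventually feasible. Hence $\hat T$ is feasible and has rank at most $K$. The difference $D=\hat T-T$ has rank at most $2K$ and satisfies $|D[a]|\le3\delta_k$ on $\mathcal A_k$.

Let $|S|=k$. Replacing $m$ unit vectors in $\mathbb C^S$ one at a time by their nearest points in $\mathcal N_S$ shows that $\|D_S\|\le3\delta_k+\|D_S\|/2$. So $\|D_S\|\le6\delta_k$, and Lemma 1 yields

$$d_k\le CK^{m/2}k^{(1-m)/2}(\log n/n)^{1/2},\qquad k=1,\dots,|I| . \tag{4.1}$$

Taking the real part and truncating do not increase the error at any point. By (2.1), the frequencies outside $I$ contribute at most $CK^{m/2}n^{-1/2}$. Therefore

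$$\|\hat h_*-h\|_\infty\le\sum_kd_k+CK^{m/2}n^{-1/2},\qquad\|\hat h_*-h\|_2\le\Big(\sum_kd_k^2\Big)^{1/2}+CK^{m/2}n^{-1/2}.$$

Now insert (4.1). The series $\sum k^{(1-m)/2}$ converges for $m\ge4$. For $m=3$ in the first bound and $m=2$ in the second, we meet $\sum_{k\le|I|}1/k\le C\log n$. This proves the three inequalities.

Finally, let $p\le L^m$ and $\|p-p'\|_\infty\le n^{-1/2}$ for some $p'\in\mathcal P$, with corresponding $T'$ and $h'$. The bound for the probability of $\mathcal E$ is unchanged. We have $|T[a]-T'[a]|\le n^{-1/2}<\delta_k$, so the argument applies with $T'$ and $h'$ in place of $T$ and $h$. It remains to note that $\|h-h'\|_\infty\le n^{-1/2}$. ∎

The lower bounds need two lemmas. The first is the standard second moment method; see Ingster and Suslina (2003). We write $|g|_*$ for either $|g(0)|$ or $\|g\|_2$.

**Lemma 2.** *Let $p$ be a random element of $\mathcal P$ with finitely many values, and let $p'$ be an independent copy. Suppose that $|h-1|_*\ge2\Delta$ for all these values and that $E[(\int pp')^n]\le M$. Then every estimator has maximal risk at least $\Delta/(4M)$. For estimators based on the sums, it suffices that $E[(\int hh')^n]\le M$.*

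**Proof.** Let $P_0$ be the law of the data under the uniform density, which belongs to $\mathcal P$. Let $P_1$ be the mixture of their laws under $p$. The expectation in the lemma is $\int(dP_1/dP_0)^2dP_0$, so $M\ge1$. Put $A=\{|\tilde h-1|_*\ge\Delta\}$. If $P_0(A)\ge1/(4M)$, the risk at the uniform density is at least $\Delta/(4M)$. Otherwise $P_1(A)\le(MP_0(A))^{1/2}\le1/2$, and the average risk is at least $\Delta/2$. ∎

By Bernstein's inequality $\|g'\|_\infty\le2\pi N\|g\|_\infty$, a real trigonometric polynomial $g$ of degree at most $N$ satisfies

$$\|g\|_\infty\le2\max_{1\le a\le 7N}|g(a/(7N))| . \tag{4.2}$$

**Lemma 3.** *Let $K\ge2^{m-1}$.*

*(a) Let $u_1,\dots,u_m$ be real functions with $\int u_j=0$, $\|u_j\|_\infty\le1$ and $\sum_t|t|^{2s}|c_t(u_j)|^2\le1$. Then $p(x)=1+u_1(x_1)\cdots u_m(x_m)$ belongs to $\mathcal P$, and $h_t=\prod_jc_t(u_j)$ for $t\ne0$.*

*(b) Let $b_1,\dots,b_N\ge0$ with $\sum b_t^2\le N^{-2s}$. Let $\sigma_{jt}$ be signs with $\prod_j\sigma_{jt}=1$ for each $t$. Put*

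$$u_j(x)=\sqrt2\sum_{t=1}^N\sigma_{jt}b_t\cos(2\pi tx).$$

*Call the signs good if $\|u_j\|_\infty\le1$ for all $j$. For good signs, part (a) applies and*

$$h(z)=1+2^{1-m/2}\sum_{t=1}^Nb_t^m\cos(2\pi tz). \tag{4.3}$$

*If $N$ exceeds a bound depending only on $m$ and $s$, at least half of the sign patterns are good.*

**Proof.** The function $p$ is the average of the products $\prod_j(1+\epsilon_ju_j(x_j))$ over the $2^{m-1}$ sign vectors with $\prod_j\epsilon_j=1$. Each factor is a density that obeys our bounds, because $L\ge 2$. This gives (a). Formula (4.3) follows from $c_{\pm t}(u_j)=\sigma_{jt}b_t/\sqrt2$.

Under the uniform distribution on the sign patterns, $\sigma_{j1},\dots,\sigma_{jN}$ are independent fair signs for each $j$. By (4.2) and Hoeffding's inequality, the signs fail to be good with probability at most $14mN\exp(-N^{2s}/16)$. ∎

**Proof of Theorem 2.** For the logarithmic bounds we use a perturbation whose diagonal has the profile (4.1). Let $k=\lceil n^{1/(m(6s+3))}\rceil$ and $N=k^3$. Define $\beta>0$ by $nm^m\beta^{2m}=\log k$. Divide $\{1,\dots,N\}$ into $k$ blocks of length $k^2$. Draw $t_i$ uniformly from the $i$-th block, independently for $i=1,\dots,k$. Set

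$$b_{t_i}=\beta\,i^{-(m-1)/(2m)},$$

let all other $b_t$ be zero, and let all signs be $+1$. We have $N^{2s}\sum b_t^2\le k^{6s+1}\beta^2\to0$ and $\|u_j\|_\infty\le\sqrt2k\beta\to0$. So Lemma 3 applies for large $n$.

Let $V$ be the number of blocks in which two independent draws $b$ and $b'$ select the same frequency. It is binomial with parameters $k$ and $k^{-2}$. We have

$$\sum_tb_tb_t'\le\beta^2\sum_{i=1}^Vi^{1/m-1}\le m\beta^2V^{1/m}.$$

Since $\int pp'=1+(\sum_tb_tb'_t)^m$, it follows that

$$E\Big[\Big(\int pp'\Big)^n\Big]\le E\exp(nm^m\beta^{2m}V)=E[k^V]\le(1+1/k)^k\le e .$$

By (4.3),

$$h(0)-1=2^{1-m/2}\beta^m\sum_{i=1}^ki^{(1-m)/2},\qquad\text{and for } m=2,\quad\|h-1\|_2^2=\frac{\beta^4}2\sum_{i=1}^k\frac1i .$$

Here $\beta^m$ is of order $(\log n/n)^{1/2}$, and $\sum_{i\le k}1/i$ is of order $\log n$. Lemma 2 gives the three logarithmic bounds.

It remains to bound $R_0$ for $m=2$. Let $N=\lceil n^{1/(4s+1)}\rceil$ and $b_t=\beta$ for all $t\le N$, where now $\beta^2=N^{-2s-1}/2$. The signs satisfy $\sigma_{1t}=\sigma_{2t}=\sigma_t$. We draw them uniformly from the good patterns. Then $h(0)-1=N^{-2s}/2$ and $\int pp'=1+\beta^4(\sum_t\sigma_t\sigma_t')^2$.

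Let $U$ be a sum of $N$ independent fair signs, and let $\xi$ be an independent standard normal variable. For $0\le2yN<1$,

$$E\exp(yU^2)=E\exp\big((2y)^{1/2}\xi U\big)\le E\exp(yN\xi^2)=(1-2yN)^{-1/2}.$$

We have $n\beta^4N\le1/4$, and conditioning on two good patterns costs at most a factor $4$. Hence $E[(\int pp')^n]\le4\sqrt2$. Lemma 2 gives a lower bound of order $N^{-2s}$, which is the order of $n^{-1/2+\kappa}$. ∎

**Proof of Proposition 1.** By Hoeffding's inequality, the event $\mathcal H=\{\max_{t\in I}|H_t-h_t|\le\tau\}$ fails with probability at most $4|I|\exp(-n\tau^2/4)=1/(n|I|)$. The loss is always at most $C|I|$, so we may neglect the complement of $\mathcal H$. On $\mathcal H$ we have

$$\big|H_t\mathbf 1[|H_t|>2\tau]-h_t\big|\le3\min(|h_t|,\tau)\le3\tau^{1-2/m}|h_t|^{2/m}. \tag{4.4}$$

By (2.1) and the identity $1/m-4s\kappa=\kappa$, the frequencies $|t|>N_0$ contribute at most

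$$C\tau^{1-2/m}N_0^{-2s}+Cn^{-1/2}\le Cn^{-1/2+\kappa}(\log n)^{1/2}$$

to the uniform error.

For each $z$, $\hat h_0(z)$ is a mean of $n$ independent variables that are bounded by $2N_0+1$ and have second moment at most $L(2N_0+1)$. Bernstein's exponential inequality and (4.2) give

$$E\|\hat h_0-E\hat h_0\|_\infty\le C(N_0\log n/n)^{1/2}+CN_0\log n/n.$$

Since $2\kappa<1$, the first assertion follows. For $m=2$, the variance bound and (2.1) give $R_0(\hat h_0)\le C(N_0/n)^{1/2}+CN_0^{-2s}\le Cn^{-1/2+\kappa}$.

The lower bound uses a sparse prior of the kind found in Cai and Low (2004). Let $k=\lceil n^\kappa\rceil$, $N=k^2$ and $\beta^2=k^{-4s-1}$. Divide $\{1,\dots,N\}$ into $k$ blocks of length $k$, and draw one frequency uniformly and independently from each. Put $b_t=\beta$ at these frequencies and $b_t=0$ elsewhere. Then $\sum b_t^2=N^{-2s}$, and we can choose good signs for each draw.

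The number $V$ of frequencies common to two independent draws is binomial with parameters $k$ and $1/k$. By (4.3) we have $\int hh'\le1+\beta^{2m}V$. Since $n\beta^{2m}\le1$, this gives $E[(\int hh')^n]\le E[e^V]\le e^e$. Moreover $h(0)-1=2^{1-m/2}k\beta^m\ge cn^{-1/2+\kappa}$. Apply Lemma 2. ∎

**Proof of Proposition 2.** We use the matrix Bernstein inequality of Tropp (2015, Theorem 6.1.1). Let $A_i$ be independent centered complex $d\times d$ matrices with $\|A_i\|\le M$, and let $\|\sum E[A_iA_i^*]\|$ and $\|\sum E[A_i^*A_i]\|$ be at most $v$. Then

$$E\Big\|\sum A_i\Big\|\le(2v\log 2d)^{1/2}+\tfrac13M\log 2d.$$

Let $d=2N_0+1$ and restrict $T$ to $|t|,|t'|\le N_0$. The matrix $\tilde T$ is a mean of $n$ independent copies of $\xi\zeta^\top$, where $\xi=(e_{-t}(X_1))_t$ and $\zeta=(e_{-t}(X_2))_t$. Both vectors have squared length $d$. The marginal densities are bounded by $L$, so $E[\xi\xi^*]$ and $E[\zeta\zeta^*]$ have norm at most $L$. We may thus take $M=2d/n$ and $v=Ld/n$, and obtain

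$$E\|\tilde T-T\|\le Cn^{-1/2+\kappa}(\log n)^{1/2}.$$

Since $T$ has rank at most $K$, we have $\|\check T-T\|\le2\|\tilde T-T\|$. Lemma 1 gives $\sum_{|t|\le N_0}|\check T_{t,t}-h_t|\le4K\|\tilde T-T\|$. On $\mathcal H$, the disc defining $G_t$ contains $h_t$, so $|G_t-h_t|\le\min(|\check T_{t,t}-h_t|,2\tau)$. With (4.4) and (2.1) we obtain, on $\mathcal H$,

$$\|\check h-h\|_2^2\le8K\tau\|\tilde T-T\|+C\tau N_0^{-2s}+C/n .$$

The right side has expectation at most $Cn^{-1+\kappa}\log n$. The complement of $\mathcal H$ can be neglected as before. ∎

**Proof of Theorem 3.** We turn a hypergraph into a sample from a density in $\mathcal P$, in such a way that the vertices of the clique become frequencies of $h$. The passage from edges to normal variables follows Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Guessing clique vertices to fill entries with repeated indices, and rotating normal arrays, are devices used by Brennan and Bresler (2020).

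Let $\omega=1$ for the pointwise loss and $\omega=1/2$ for the $L_2$ loss. Suppose a polynomial-time estimator has maximal risk $O(n^{-1/2+\omega\kappa-\varepsilon})$. After increasing $s$ and decreasing $\varepsilon$ slightly, we may take both rational. Fix a rational $\theta\in(0,1/2)$ with $(1-2\theta)\kappa<\varepsilon/2$. For a hypergraph on $\nu$ vertices put

$$N=\nu-m+1,\qquad k=\lfloor\nu^\theta\rfloor-m+1,\qquad n=\lceil N^{1/(2\kappa)}\rceil,\qquad \ell=\lceil\log N\rceil,$$

$$Q=4N,\qquad J=\lceil\ell^2n/N^m\rceil,\qquad\mu=\ell^{-1}J^{-1/2},\qquad\beta=(\mu/\ell)^{1/m}Q^{-1/2}.$$

Since $s\ge1/4$, we have $n\ge N^m$. Hence $J\ge\ell^2$, and $\beta^{-2m}=\ell^4JQ^m$ lies between $n$ and $C\ell^6n$. This gives

$$\beta^2\le N^{-2s-1/2}\qquad\text{and}\qquad\beta^m\ge c\ell^{-3}n^{-1/2}. \tag{4.5}$$

Note also that $k=o(N^{1/2})$. We call a quantity *negligible* if it is $O(N^{-A})$ for every $A$.

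Steps 1 to 4 are carried out for every tuple $(y_1,\dots,y_{m-1})$ of distinct vertices, with the remaining vertices labeled $1,\dots,N$. We analyze them in two situations. Under the null hypothesis the tuple is arbitrary, and we set $S=\emptyset$. Under the alternative we condition on the clique and take a tuple inside it. Then $S$ denotes the set of the other $k$ clique vertices.

*Step 1: normal arrays.* Let $\mathbf t\in\{1,\dots,N\}^m$ have $r$ distinct entries. Let $F(\mathbf t)$ be the set consisting of these entries and of $y_1,\dots,y_{m-r}$. It is certainly an edge if $\mathbf t\in S^m$. All other sets of this form are edges with probability $1/2$, independently.

For each set $F$ of this form we generate one vector with coordinates $W^{(i)}_{\mathbf t}$, where $i\le J$ and $F(\mathbf t)=F$. Its dimension is at most $m^mJ$. Let $\varphi$ be the standard normal density in this dimension, and let $\varphi_\mu$ be its translate by $(\mu,\dots,\mu)$. If $F$ is an edge, draw the vector from $\varphi_\mu$. Otherwise draw it from the density $\chi$ proportional to $(2\varphi-\varphi_\mu)_+$. The latter is done by proposing from $\varphi$ and accepting with probability $(1-\varphi_\mu/(2\varphi))_+$. A trial succeeds with probability at least $1/2$, so $N$ trials suffice up to a negligible probability.

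Under $\varphi_\mu$, the variable $\log(\varphi_\mu/\varphi)$ is normal with variance at most $m^m/\ell^2$ and mean equal to half the variance. Hence $\eta=\int(\varphi_\mu-2\varphi)_+$ is negligible. The $L_1$ distance between $\chi$ and $2\varphi-\varphi_\mu$ is at most $2\eta$, so that between $(\varphi_\mu+\chi)/2$ and $\varphi$ is at most $\eta$. Up to a negligible error in total variation, all $W^{(i)}_{\mathbf t}$ are therefore independent and normal with mean $\mu\mathbf 1[\mathbf t\in S^m]$ and variance $1$.

*Step 2: from frequencies to a grid.* The vectors $\gamma_t(a)=(2/Q)^{1/2}\cos(2\pi ta/Q)$, $a\in\mathbb Z_Q$, are orthonormal for $t=1,\dots,N$. So

$$(UW)(\mathbf a)=\sum_{\mathbf t}W_{\mathbf t}\,\gamma_{t_1}(a_1)\cdots\gamma_{t_m}(a_m),\qquad\mathbf a\in\mathbb Z_Q^m,$$

defines a linear isometry $U$. With new independent standard normal arrays $\Xi^{(i)}$ put $\Gamma^{(i)}=UW^{(i)}+\Xi^{(i)}-UU^\top\Xi^{(i)}$. The variables $\Gamma^{(i)}(\mathbf a)$ are independent and normal with variance $1$ and mean

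$$\ell\beta^m\prod_{j=1}^mv(a_j),\qquad\text{where}\quad v(a)=\sqrt2\sum_{t\in S}\cos(2\pi ta/Q).$$

For large $N$ these means are bounded in modulus by $\mu(2k^2/Q)^{m/2}\le1$.

*Step 3: a sample on the grid.* Make $3n\ell^2$ independent uniform proposals $\mathbf a\in\mathbb Z_Q^m$. If $\mathbf a$ is proposed for the $i$-th time, accept it with probability $(1+\Gamma^{(i)}(\mathbf a)/\ell)/2$, truncated to $[0,1]$.

A given point is proposed at most $3J/16$ times on average. It is proposed more than $J$ times with probability at most $(3e/16)^J$, which is negligible. We may therefore argue as if the supply of arrays were unlimited. Every proposal then uses a new normal variable, so the pairs of proposals and decisions are i.i.d.

The truncation changes the acceptance probabilities by a negligible amount, because $E(|\Gamma^{(i)}(\mathbf a)|-\ell)_+$ is negligible. Apart from this, a proposal $\mathbf a$ is accepted with probability $(1+\beta^m\prod_jv(a_j))/2$. Since $v$ sums to zero, the overall acceptance probability is $1/2$. Up to a negligible error in total variation, we thus obtain $n\ell^2$ independent points with probability function $Q^{-m}(1+\beta^m\prod_jv(a_j))$.

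*Step 4: smoothing.* Replace each coordinate $a_j$ by $(a_j+\xi_j)/Q$ modulo $1$. Here the $\xi_j$ are independent with the density $\psi$ from (2.2). The new points have density

$$p(x)=1+u(x_1)\cdots u(x_m),\qquad\text{where}\quad u(x)=\beta\sum_{a\in\mathbb Z}v(a)\psi(Qx-a).$$

Under the null hypothesis $p=1$ and $h=1$. Under the alternative,

$$c_t(u)=\frac\beta{\sqrt2}\Big(\frac{\sin(\pi t/Q)}{\pi t/Q}\Big)^q$$

if $t$ or $-t$ is congruent modulo $Q$ to an element of $S$, and $c_t(u)=0$ otherwise. In particular $\int u=0$. From (2.2), (4.5), $q\ge s+3$ and $s\ge1/4$ we get

$$\|u\|_\infty\le\sqrt2k\beta\le\sqrt2kN^{-1/2}\to0,\qquad\sum_t|t|^{2s}|c_t(u)|^2\le Ck\beta^2N^{2s}\le CkN^{-1/2}\to0 .$$

So $p\in\mathcal P$ for large $N$, by Lemma 3(a).

As $q$ is even, the coefficients $h_t=c_t(u)^m$, $t\neq 0$, are nonnegative. For $t\in S$ we have $t/Q\le1/4$ and hence $h_t\ge c\beta^m$. Put $\Delta=n^{-1/2+\omega\kappa-\varepsilon/2}$. Since $k$ is of order $n^{2\theta\kappa}$, (4.5) and the choice of $\theta$ give, for large $N$,

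$$|h-1|_*\ge ck^\omega\beta^m\ge2\Delta .$$

*Step 5: the test.* Split the points into $\ell^2$ samples of size $n$ and compute the estimator on each. Flag the tuple if $|\tilde h-1|_*>\Delta$ for more than half of the samples. Reject the null hypothesis if some tuple is flagged.

The maximal risk of the estimator is $o(\Delta)$. By Markov's inequality, in both our situations each sample gives the wrong answer with probability at most $1/4$ for large $N$. The majority is then wrong with probability at most $\exp(-\ell^2/8)$ plus a negligible term. There are at most $\nu^{m-1}$ tuples, so the probability of rejecting under the null hypothesis tends to zero. Under the alternative, a tuple inside the clique is flagged with probability tending to one.

All arrays and samples have size polynomial in $\nu$. Each acceptance decision compares a computed number with an independent uniform variable, and the points produced in Step 4 have bounded densities. Computing with a sufficiently large polynomial number of digits therefore changes the law of the digits read by the estimator only negligibly. The test thus runs in polynomial time, contrary to PC$_m$. ∎

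**Proof of Theorem 4.** We use the pairwise correlation argument of Feldman et al. (2017). For large $n$ choose a prime $k$ between $n^\kappa/2$ and $n^\kappa$. Put $N=k^2$ and $r=\lceil\log n\rceil\le k$. Define $\beta>0$ by $(r\beta^2)^m=1/(2n)$.

Identify $\{1,\dots,N\}$ with the plane over the field with $k$ elements. The graphs of the polynomials of degree less than $r$ are $k^r$ sets $S$ of size $k$. Any two of them share fewer than $r$ points. For each such $S$ let $b_t=\beta\mathbf 1[t\in S]$. Then $N^{2s}\sum b_t^2=k^{4s+1}\beta^2\le1$. Choosing good signs in Lemma 3, we obtain densities $p_S=1+g_S$ in $\mathcal P$ with

$$\|g_S\|_2^2=(k\beta^2)^m\le\frac{k^m}{2n}\qquad\text{and}\qquad\Big|\int g_Sg_{S'}\Big|\le(r\beta^2)^m=\frac1{2n}\quad\text{for }S\ne S'.$$

Let $\|\phi\|_2=1$, and suppose that $|\int\phi g_S|>n^{-1/2}$ for $M$ of the sets. Add the corresponding $g_S$ with suitable signs and apply the Cauchy–Schwarz inequality. This gives $M^2/n\le(Mk^m+M^2)/(2n)$, so $M\le k^m$. Hence the answer $\int\phi$ to a query $\phi$ is valid for all but at most $k^m$ of the densities $p_S$.

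Let this answer be given whenever it is valid, and the exact expectation otherwise. Fix the random choices of the estimator and run it under the uniform density. If it makes at most $k^{r-m}/2$ queries, then under at least half of the $p_S$ it receives the same answers and returns the same output. We have $k^{r-m}/2\ge n^{c\log n}$ for large $n$.

By (4.3), the number $\Delta=|h-1|_*$ is the same for all $p_S$. By the triangle inequality, the loss under the uniform density and the average loss over the $p_S$ add up to at least $\Delta/2$. Averaging over the random choices shows that the maximal risk is at least $\Delta/4$. Finally, $\Delta$ is of order $k\beta^m$ for the pointwise loss and of order $k^{1/2}\beta^m$ for the $L_2$ loss, and $\beta^m=(2n)^{-1/2}r^{-m/2}$. ∎
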